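# BOREL SUMMABILITY OF THE 1/N EXPANSION FOR CONTINUOUS TIME FEYNMAN–KAC PARTICLE MODELS ON FINITE STATE SPACES

Claude

*Autonomous unpublished manuscript*

We study the continuous time (Moran or Fleming–Viot) particle approximation of a Feynman–Kac flow on a finite state space. Selection rates are bounded, and all mutation rates are bounded away from zero and infinity. The law of a block of particles has an expansion in powers of $1/N$, whose coefficients are integrals over coalescent forests. We show that this series can diverge for every $N$, and that it nevertheless determines the law exactly. For $N$ above a threshold independent of the time horizon and of the block size, the law is the Borel sum of its expansion. It is also the sum of an explicit convergent series of inverse factorials. The estimates are uniform in time and, for homogeneous models, cover the stationary law. Neither weak selection nor reversibility is assumed. The proof continues the particle law to complex values of $N$ in a half-plane.

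**0. Introduction.** To simulate a Markov process conditioned to survive in an absorbing medium, one runs $N$ copies and restarts each absorbed copy from the position of another. With duplication as well as absorption, the same device approximates a general Feynman–Kac flow $(\eta_t)$; see [6, 8]. In population genetics it is the Moran model with selection. The interaction creates a bias: the law $\mathbb P^N_{t,q}$ of $q$ particles at time $t$ differs from $\eta_t^{\otimes q}$.

Del Moral, Patras and Rubenthaler [9] set out to describe this law exactly. Working with discrete generations, they expanded it in powers of $1/N$ and indexed the coefficients by coalescent forests. For the unnormalized particle measures their expansion is finite, hence an identity. For the law itself it does not terminate, and a remainder is left ([9], Theorem 4.12 and Remark 4.13). These expansions were refined in [7]. Time uniform bounds of order $1/N$ for continuous time models appear in [19], and hard obstacles are treated in [2]. Higher order expansions for other mean-field systems can be found in [1, 3, 15].

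These results are asymptotic. Bounds on the remainder along the integers cannot, by themselves, rule out an additional term such as $e^{-aN}$, and such terms do occur (Remark 1.5). We know of no earlier result showing that the forests determine the law of an interacting particle system at finite $N$.

We prove that they do, for continuous time models on a finite state space with bounded rates and uniformly positive mutation rates. Let $\partial^k\mathbb P_{t,q}$ be the coefficient of $N^{-k}$. There is a number $\omega$, depending only on the number of states and the bounds on the rates, such that for $N>\omega$ and $N\ge q$,

$$\mathbb P^N_{t,q}=N\int_0^\infty e^{-N\tau}\,\mathbb B_{t,q}(\tau)\,d\tau,\qquad \mathbb B_{t,q}(\tau)=\sum_{k\ge0}\frac{\tau^k}{k!}\,\partial^k\mathbb P_{t,q},$$

where $\mathbb B_{t,q}$ is continued analytically along the positive axis. A rearrangement by Stirling numbers gives a series for $\mathbb P^N_{t,q}$ that converges uniformly in time and has no remainder (Theorem 1.3). Some summation method is needed, since the original series already diverges for a two-state model (Proposition 1.4).

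Borel summability of $1/N$ expansions is known in equilibrium statistical mechanics [13], where $N$ is a parameter in an explicit integral. No such integral is available here in general. We show instead that the particle law, as a function of the initial distribution, solves exactly a degenerate parabolic equation with viscosity $1/N$. This step is in the spirit of the Poisson representation [14] and of the particle representations in [10].

The main step is a time uniform energy inequality for this equation when $N$ is complex. Its error terms have size $1/\operatorname{Re}N$, however large $\operatorname{Im}N$ may be. It therefore holds on a half-plane, which is the domain required by the summability theorem of Nevanlinna and Sokal [20]. The use of boundary weights and of estimates on derivatives follows the theory of real degenerate equations [11, 17]. The linearizing change of variables is the usual normalization of Feynman–Kac semigroups [6].

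Our proof does not cover infinite state spaces, populations below the threshold, or the discrete generation scheme of [9].

Section 1 presents the model and the results. Section 2 derives the parabolic equation and bounds the coefficients. Section 3 treats complex population sizes, and Section 4 summation and divergence. Section 5 lists some consequences.

*Notation.* The state space is $E=\{1,\dots,d\}$, with $d\ge2$. Measures are row vectors, $x(f)=\sum_ix_if(i)$, and $e_i$ is the Dirac mass at $i$. We write $\Delta$ for the simplex of probability measures and $H=\{v:v(1)=0\}$ for its tangent space. For a function $F$ on $E^q$, we set

$$\widehat F(x):=x^{\otimes q}(F),\qquad x\in\Delta .$$

The norm of $F$ is the uniform norm, and $\|\cdot\|_{\rm TV}$ is the dual norm. The unsigned Stirling numbers of the first kind are written $\left[{n\atop k}\right]$.

If $u$ is smooth on the closed simplex, $\nabla^ku(x)$ is a symmetric $k$-linear form on $H$. The operator $D_iu(x):=\nabla u(x)(e_i-x)$ acts componentwise on tensors, does not raise the degree of a polynomial, and satisfies

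$$\nabla^kD_i=(D_i-k)\nabla^k. \tag{0.1}$$

We identify $u$ with its homogeneous extension $x\mapsto u(x/x(1))$. On $\Delta$, the partial derivatives of this extension are

$$\partial_iu=D_iu,\qquad \partial_i^2u=D_i^2u-D_iu. \tag{0.2}$$

**1. Feynman–Kac particle models.**

1.1. *Definitions.* Let $L_t$ be Markov generators on $E$, and let $b_t,c_t$ be functions on $E$, all continuous in $t\ge0$. We assume throughout that, for some $0<\mu\le\kappa<\infty$,

$$\mu\le L_t(i,j)\le\kappa\quad(i\ne j),\qquad 0\le b_t,\,c_t\le\kappa. \tag{1.1}$$

A *constant* is a number depending only on $(d,\mu,\kappa)$. The letter $C$ denotes a constant that may change from line to line. The model is *homogeneous* if $L,b,c$ do not depend on time.

The potential is $V_t:=b_t-c_t$. If $X$ is a Markov process with generators $L_t$, we set

$$Q_{s,t}f(i):=\mathbb E\Big[f(X_t)\,e^{\int_s^tV_r(X_r)dr}\,\Big|\,X_s=i\Big],\qquad \eta_t:=\frac{\eta_0Q_{0,t}}{\eta_0Q_{0,t}(1)} .$$

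The particle system $\xi_t=(\xi^1_t,\dots,\xi^N_t)$ has initial law $\eta_0^{\otimes N}$ and generator

$$\mathcal L^N_tF(\xi)=\sum_{\alpha}L_t^{(\alpha)}F(\xi)+\frac1N\sum_{\alpha\ne\beta}\big(b_t(\xi^\alpha)+c_t(\xi^\beta)\big)\big(F(\xi^{\alpha\to\beta})-F(\xi)\big).$$

Here $L_t^{(\alpha)}$ acts on coordinate $\alpha$, and $\xi^{\alpha\to\beta}$ is obtained by copying coordinate $\alpha$ into coordinate $\beta$. For $b=0$ this is the Fleming–Viot system with absorption rate $c$. For $c=0$ it is the Moran model with fertility $b$. We set

$$\mathbb P^N_{t,q}:=\operatorname{Law}(\xi^1_t,\dots,\xi^q_t),\qquad q\le N. \tag{1.2}$$

In a homogeneous model, $\mathbb P^N_{\infty,q}$ is the corresponding marginal of the invariant law.

1.2. *The coalescent series.* We introduce three operators on homogeneous functions of degree zero:

$$\mathcal T_{s,t}u(x):=u(xQ_{s,t}),\qquad \mathcal A_su:=\sum_j\big((xL_s)_j+x_jV_s(j)\big)\partial_ju,$$

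$$\mathcal C_su:=\sum_ix_i\Big[\big(b_s(i)\,x(1)+x(c_s)\big)\partial_i^2u+\big(b_s(i)+c_s(i)\big)\partial_iu\Big].$$

The first two are related by $-\partial_s\mathcal T_{s,t}=\mathcal A_s\mathcal T_{s,t}$.

DEFINITION 1.1. We set $\partial^0\mathbb P_{t,q}:=\eta_t^{\otimes q}$ and, for $k\ge1$,

$$\partial^k\mathbb P_{t,q}(F):=\int_{0<s_1<\dots<s_k<t}\big(\mathcal T_{0,s_1}\mathcal C_{s_1}\mathcal T_{s_1,s_2}\cdots\mathcal C_{s_k}\mathcal T_{s_k,t}\widehat F\big)(\eta_0)\,ds_1\cdots ds_k .$$

To see the forests, take $F=f_1\otimes\dots\otimes f_q$. Then $\widehat F=x(f_1)\cdots x(f_q)\,x(1)^{-q}$, and each linear factor can be read as a line of descent. The operator $\mathcal T$ propagates every line by $Q$. The second order part of $\mathcal C$ merges two lines $x(f)x(g)$ into $x(bfg)x(1)+x(fg)x(c)$, while its first order part acts on a single line. Thus $\partial^k\mathbb P_{t,q}$ is a finite combination of time integrals of weights of forests with at most $k$ coalescences.

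These are the continuous time counterparts of the coefficients in [9]. Theorem 1.2 shows that they are the derivatives of the sequence $(\mathbb P^N_{t,q})_N$ in the sense of [9], Definition 0.1.

1.3. *Summation formulas.*

THEOREM 1.2. *Assume* (1.1). *There are constants $N_0,C\ge1$ with the following property. For every $\eta_0$, $t\ge0$ and $q\ge1$, there is a unique bounded holomorphic function $z\mapsto\mathbb P^z_{t,q}$ on $\{\operatorname{Re}z>N_0\}$, with values in the complex measures on $E^q$, that agrees with* (1.2) *at all integers $N>N_0$ with $N\ge q$. On this half-plane, for every $m\ge0$,*

$$\Big\|\mathbb P^z_{t,q}-\sum_{0\le k<m}\frac{\partial^k\mathbb P_{t,q}}{z^k}\Big\|_{\rm TV}\le\frac{4^q\,C^{m+1}\,m!}{|z|^m}. \tag{1.3}$$

*If the model is homogeneous, the limits $\partial^k\mathbb P_{\infty,q}:=\lim_{t\to\infty}\partial^k\mathbb P_{t,q}$ exist, and the same statement holds for $t=\infty$.*

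THEOREM 1.3. *Assume* (1.1). *There are constants $\omega$ and $C$ such that the following holds for all $\eta_0$, $q$ and $t$, including $t=\infty$ in the homogeneous case, and for all integers $N>\omega$ with $N\ge q$.*

(i) *The series $\mathbb B_{t,q}(\tau):=\sum_k\tau^k\,\partial^k\mathbb P_{t,q}/k!$ converges for $|\tau|<2/\omega$. It extends holomorphically to all points at distance less than $2/\omega$ from $[0,\infty)$, with $\|\mathbb B_{t,q}(\tau)\|_{\rm TV}\le4^qCe^{\omega|\tau|/2}$. Moreover,*

$$\mathbb P^N_{t,q}=N\int_0^\infty e^{-N\tau}\,\mathbb B_{t,q}(\tau)\,d\tau .$$

(ii) *We have*

$$\mathbb P^N_{t,q}=\eta_t^{\otimes q}+\sum_{n\ge1}\frac{1}{(N+\omega)(N+2\omega)\cdots(N+n\omega)}\sum_{k=1}^n\left[{n\atop k}\right]\omega^{n-k}\,\partial^k\mathbb P_{t,q}.$$

*The $n$th term has norm at most $4^qC\prod_{j=1}^n\frac{j\omega}{N+j\omega}$. In particular, the series converges absolutely, uniformly in $t$ and $\eta_0$.*

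PROPOSITION 1.4. *Let $d=2$, $b=0$, $c=1_{\{2\}}$, $L(2,1)=\mu_1>0$ and $L(1,2)=\mu_2>0$. Then the power series $\sum_k\varepsilon^k\,\partial^k\mathbb P_{\infty,1}(\{1\})$ has radius of convergence zero.*

REMARK 1.5. The lower bound in (1.1) cannot simply be dropped. In the same model with $\mu_1=\mu_2=0$ and $0<\eta_0(2)<1$, the probability that a given particle ends in state 2 is $\eta_0(2)^N$. This is not zero, although every coefficient of its expansion in $1/N$ vanishes.

**2. A parabolic equation for the particle law.**

2.1. *An intertwining formula.*

LEMMA 2.1. *For every function $F$ on $E^N$,*

$$\widehat{\mathcal L^N_sF}=\Big(\mathcal A_s+\frac1N\,\mathcal C_s\Big)\widehat F .$$

PROOF. Both sides depend only on the symmetrization of $F$, so by polarization we may take $F=f^{\otimes N}$. Fix $x\in\Delta$, drop the time index, and put $\bar f=x(f)$ and $g=f-\bar f$. The left-hand side is

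$$N\bar f^{N-1}x(Lf)+(N-1)\bar f^{N-2}\big[x(bf^2)-x(bf)\bar f+x(f^2)x(c)-\bar f\,x(cf)\big].$$

The bracket equals $x\big((b+x(c))g^2\big)+\bar f\,x(Vg)$. On the other side,

$$\partial_i\widehat F=N\bar f^{N-1}g(i),\qquad \partial_i^2\widehat F=N(N-1)\bar f^{N-2}g(i)^2-2N\bar f^{N-1}g(i).$$

Since $x(g)=0$, this gives

$$\mathcal A\widehat F=N\bar f^{N-1}\big(x(Lf)+x(Vg)\big),$$

$$\mathcal C\widehat F=N(N-1)\bar f^{N-2}\,x\big((b+x(c))g^2\big)-N\bar f^{N-1}x(Vg).$$

The two sides agree. □

From now until the end of Section 3, we fix a finite horizon $t$ and a function $F$ on $E^q$ with $\|F\|\le1$. For $N\ge q$, let $U^N_s(x)$ be the expectation of $F(\xi^1_t,\dots,\xi^q_t)$ when the system starts at time $s$ with law $x^{\otimes N}$. The backward equation and Lemma 2.1 give

$$-\partial_sU^N_s=\Big(\mathcal A_s+\frac1N\mathcal C_s\Big)U^N_s,\qquad U^N_t=\widehat F,\qquad U^N_0(\eta_0)=\mathbb P^N_{t,q}(F). \tag{2.1}$$

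The population size now enters only as a coefficient.

2.2. *Linearization of the flow.* Let $h_s:=Q_{s,t}1$, so that $-\dot h_s=(L_s+V_s)h_s$ and $h_t=1$. Write $R_s=\max h_s/\min h_s$. Evaluating the equation at a maximum and at a minimum shows that, as $s$ decreases, $\log R_s$ grows at rate at most $2\kappa-\mu(R_s-1)$. Hence $R_s\le R:=1+2\kappa/\mu$.

Let $\bar L_s$ be the Markov generator with rates $\bar L_s(i,j)=L_s(i,j)h_s(j)/h_s(i)$ for $i\neq j$, and let $P_{r,s}$ be its transition matrices. With $\delta:=\mu/R$, we have

$$\delta\le\bar L_s(i,j)\le\kappa R\qquad(i\ne j). \tag{2.2}$$

We change variables by $y_i=h_s(i)x_i/x(h_s)$ and write $U^N_s(x)=u^N_s(y)$. Let $y^0$ be the image of $\eta_0$ at $s=0$. By the chain rule and (0.2), equation (2.1) becomes

$$-\partial_su^N_s=\mathcal G^N_su^N_s,\qquad u^N_t=\widehat F,\qquad u^N_0(y^0)=\mathbb P^N_{t,q}(F). \tag{2.3}$$

Here $\mathcal G^z_s:=\bar{\mathcal A}_s+z^{-1}\bar{\mathcal C}_s$, with

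$$\bar{\mathcal A}_su=\nabla u(y)(y\bar L_s),\qquad \bar{\mathcal C}_s=\sum_i\big(\lambda_iD_i^2+\beta_iD_i\big).$$

The coefficients, which depend on $s$, are

$$r_{ij}=\frac{h_s(i)}{h_s(j)}\big(b_s(i)+c_s(j)\big),\quad \ell_i=\sum_jr_{ij}y_j,\quad\lambda_i=y_i\ell_i,\quad\beta_i=y_i(r_{ii}-\ell_i).$$

They satisfy $0\le r_{ij}\le C$. The drift is now linear, and $\bar{\mathcal C}_s$ raises the degree of a polynomial by at most two.

2.3. *Growth of the coefficients.* Define

$$u_{0,s}(y):=\widehat F(yP_{s,t}),\qquad u_{k,s}(y):=\int_s^t(\bar{\mathcal C}_ru_{k-1,r})(yP_{s,r})\,dr .$$

Then $u_{k,s}$ is a polynomial of degree at most $q+2k$, and $u_{k,0}(y^0)=\partial^k\mathbb P_{t,q}(F)$. With $u_{-1,s}=0$, we have

$$-\partial_su_{k,s}=\bar{\mathcal A}_su_{k,s}+\bar{\mathcal C}_su_{k-1,s}. \tag{2.4}$$

LEMMA 2.2. *For every integer $K\ge0$ there is a number $C_K$, depending only on $(K,d,\mu,\kappa)$, such that for all $k\ge0$,*

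$$\int_0^t\|\bar{\mathcal C}_su_{k,s}\|_{C^K(\Delta)}\,ds\le C_K\,4^q\,C^k\,k!.$$

PROOF. Let $M_j(u)$ be the supremum of $|\nabla^ju(y)(v_1,\dots,v_j)|/j!$ over $y\in\Delta$ and over vectors $v_l\in H$ of $\ell^1$ norm at most one. By (2.2), $P_{s,r}$ contracts this norm on $H$ by the factor $e^{-\delta(r-s)}$. Composition with $P_{s,r}$ therefore multiplies $M_j$ by at most $e^{-j\delta(r-s)}$.

The operator $\bar{\mathcal C}_s$ has order two, has no term of order zero, and has bounded polynomial coefficients of degree at most four. By the Leibniz rule,

$$M_j(\bar{\mathcal C}_su)\le C(j+2)^2\max_{i\ge1}M_i(u)\qquad(j\ge0). \tag{2.5}$$

Put $A_k:=\sup_{s\le t}e^{\delta(t-s)/2}\max_{j\ge1}M_j(u_{k,s})$. Since $M_j(\widehat F)\le\binom qj$, we have $A_0\le2^q$. For $k\ge1$ and $1\le j\le q+2k$,

$$M_j(u_{k,s})\le C(j+2)^2A_{k-1}\int_s^te^{-j\delta(r-s)}e^{-\delta(t-r)/2}\,dr\le\frac{C(j+2)^2}{(j-\frac12)\delta}\,A_{k-1}\,e^{-\delta(t-s)/2}.$$

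For larger $j$ the left-hand side vanishes. Thus $A_k\le C(q+k)A_{k-1}$, and

$$A_k\le2^qC^k\,k!\binom{q+k}{k}\le4^q(2C)^k\,k!.$$

We apply (2.5) once more, for $j\le K$, and integrate in $s$. □

**3. Complex population sizes.**

3.1. *A family of seminorms.* Let $\pi_s$ solve $\dot\pi_s=\pi_s\bar L_s$, with $\pi_0$ uniform. Since $\dot\pi_s(j)\ge\delta(1-\pi_s(j))-d\kappa R\,\pi_s(j)$, its entries are bounded below by a positive constant. We equip $H$ with the norm

$$|v|_s^2:=\sum_i v_i^2/\pi_s(i).$$

We also write $|W|_s$ and $(W,W')_s$ for the associated Hilbert–Schmidt norm and Hermitian product on complex $k$-linear forms. For each $k$, these norms are equivalent uniformly in $s$ and $t$. For a $k$-linear form $W$, put

$$\Theta_sW(v_1,\dots,v_k):=\sum_{l=1}^kW(v_1,\dots,v_l\bar L_s,\dots,v_k).$$

Because the drift is linear,

$$\nabla^k\bar{\mathcal A}_su=\bar{\mathcal A}_s\nabla^ku+\Theta_s\nabla^ku. \tag{3.1}$$

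LEMMA 3.1. *For every fixed $k$-linear form $W$,*

$$2\operatorname{Re}(\Theta_sW,W)_s-\partial_s|W|_s^2\le-2k\delta\,|W|_s^2 .$$

PROOF. Let $v_s\in H$ solve $\dot v_s=v_s\bar L_s$, and put $g=v_s/\pi_s$. Differentiating, and using $\bar L_s(i,j)\ge\delta\pi_s(j)$ for $i\ne j$, we get

$$\frac d{ds}|v_s|_s^2=-\sum_{i\ne j}\pi_s(i)\bar L_s(i,j)(g_i-g_j)^2\le-2\delta|v_s|_s^2 .$$

Hence $|vP_{r,s}|_s\le e^{-\delta(s-r)}|v|_r$ for $r\le s$, and consequently

$$|W(\cdot\,P_{r,s},\dots,\cdot\,P_{r,s})|_r^2\le e^{-2k\delta(s-r)}|W|_s^2 .$$

Equality holds at $r=s$. Comparing derivatives there proves the lemma. □

To handle the boundary of the simplex, we set

$$w(y):=(y_1\cdots y_d)^{1/2},\qquad\rho(y):=\sum_i1/y_i .$$

Integrals over $\Delta$ are taken with respect to Lebesgue measure. The functions $1/w$ and $w\rho$ are integrable. The weight $w$ vanishes on the boundary and has an integrable gradient, so our integrations by parts produce no boundary terms.

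By (2.2), $(y\bar L_s)_j\ge\delta(1-y_j)-Cy_j$. There is therefore a constant $C_0$ such that

$$\frac1w\operatorname{div}(w\,y\bar L_s)=\operatorname{tr}\bar L_s+\frac12\sum_j\frac{(y\bar L_s)_j}{y_j}\ge\frac\delta2\,\rho-C_0. \tag{3.2}$$

Let $J\ge1$ be the least integer with $2J\delta\ge C_0$, and let $K:=J+d+2$. For complex valued $u\in C^\infty(\Delta)$, define

$$\|u\|_s^2:=\sum_{k=1}^J|\nabla^ku(\pi_s)|_s^2+\sum_{k=J+1}^K\int_\Delta w\,|\nabla^ku|_s^2 .$$

We write $\langle\cdot,\cdot\rangle_s$ for the associated Hermitian form. This seminorm satisfies

$$\max_{1\le k\le J+2}\ \sup_\Delta|\nabla^ku|_s\le C\|u\|_s,\qquad \|u\|_s\le C\|u\|_{C^K(\Delta)}. \tag{3.3}$$

Only the first inequality needs proof. Since $1/w$ is integrable, $\|u\|_s$ controls the $L^1$ norms of the derivatives of orders $J+1,\dots,K$. The Sobolev embedding $W^{d,1}(\Delta)\subset C(\Delta)$ then gives the bound for $k=J+1$ and $k=J+2$. Taylor's formula at $\pi_s$ gives it for $k\le J$.

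3.2. *The energy inequality.*

PROPOSITION 3.2. *There is a constant $N_0\ge1$ such that, for $\operatorname{Re}z>N_0$, $0\le s\le t$ and $u\in C^\infty(\Delta)$,*

$$2\operatorname{Re}\langle\mathcal G^z_su,u\rangle_s-\partial_s\|u\|_s^2\le-\delta\|u\|_s^2 .$$

PROOF. Write $W_k=\nabla^ku$ and

$$\mathcal E:=\sum_{k=J+1}^K\int_\Delta w\rho\,|W_k|_s^2 .$$

*The drift.* We use (3.1). For $k\le J$, the contribution of $\bar{\mathcal A}_sW_k(\pi_s)$ cancels that of the moving base point $\pi_s$. By Lemma 3.1, what remains is at most $-2k\delta|W_k(\pi_s)|_s^2$. For $k>J$, Lemma 3.1, an integration by parts and (3.2) bound the contribution by

$$\int w\,\bar{\mathcal A}_s|W_k|_s^2-2k\delta\int w|W_k|_s^2\le\int w\Big(C_0-2k\delta-\frac\delta2\rho\Big)|W_k|_s^2 .$$

By the choice of $J$, it follows that

$$2\operatorname{Re}\langle\bar{\mathcal A}_su,u\rangle_s-\partial_s\|u\|_s^2\le-2\delta\|u\|_s^2-\frac\delta2\,\mathcal E. \tag{3.4}$$

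*The coefficients of $\bar{\mathcal C}_s$.* Let $m_i=\max_jr_{ij}$. Every coordinate of $y$ is at least $1/\rho$. Hence $\ell_i\le\lambda_i\rho$, and $m_i\le\ell_i\rho$, which gives $m_iy_i\le\lambda_i\rho$. Since $\ell_i$ and $m_iy_i$ are also bounded,

$$\lambda_i+\ell_i+|\nabla\lambda_i|+|\beta_i|\le C(\ell_i+m_iy_i)\le C\sqrt{\lambda_i\rho}. \tag{3.5}$$

Fix $J<k\le K$. By (0.1), the terms of order $k+1$ in $\nabla^k(\lambda_iD_i^2u+\beta_iD_iu)-\lambda_iD_i^2W_k$ are

$$(\beta_i-2k\lambda_i)D_iW_k\qquad\text{and}\qquad k\operatorname{Sym}\big(\nabla\lambda_i\otimes(D_iW_k)(e_i-y,\cdot)\big).$$

All other terms involve derivatives of $u$ of orders $1,\dots,k$, with bounded coefficients. So (3.5) yields

$$\Big|\nabla^k\bar{\mathcal C}_su-\sum_i\lambda_iD_i^2W_k\Big|_s\le C\sum_i\sqrt{\lambda_i\rho}\,|D_iW_k|_s+C\sum_{j=1}^k|W_j|_s. \tag{3.6}$$

For the principal term, an integration by parts gives

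$$\int w\lambda_i(D_i^2W_k,W_k)_s=-\int w\lambda_i|D_iW_k|_s^2-\int\operatorname{div}\big(w\lambda_i(e_i-y)\big)(D_iW_k,W_k)_s. \tag{3.7}$$

Since $D_iw=\frac12(y_i^{-1}-d)\,w$ and $\lambda_i/y_i=\ell_i$, (3.5) bounds the divergence in absolute value by $Cw\sqrt{\lambda_i\rho}$.

*The complex viscosity.* Put $\varepsilon=1/z$, where $\operatorname{Re}z>0$. Then

$$\operatorname{Re}\varepsilon>0,\qquad\frac{|\varepsilon|^2}{\operatorname{Re}\varepsilon}=\frac1{\operatorname{Re}z},\qquad|\varepsilon|\le\frac1{\operatorname{Re}z}. \tag{3.8}$$

By (3.3), (3.6) and (3.7), for $J<k\le K$,

$$\operatorname{Re}\int w\,(\varepsilon\nabla^k\bar{\mathcal C}_su,W_k)_s\le\sum_i\int w\Big(C|\varepsilon|\sqrt{\lambda_i\rho}\,|D_iW_k|_s|W_k|_s-(\operatorname{Re}\varepsilon)\,\lambda_i|D_iW_k|_s^2\Big)+C|\varepsilon|\,\|u\|_s^2 .$$

Completing the square and using (3.8), we bound each bracket by $C\rho|W_k|_s^2/\operatorname{Re}z$. For $k\le J$, (3.3) gives $|\nabla^k\bar{\mathcal C}_su(\pi_s)|_s\le C\|u\|_s$. Altogether,

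$$2\operatorname{Re}\langle\varepsilon\,\bar{\mathcal C}_su,u\rangle_s\le\frac C{\operatorname{Re}z}\big(\mathcal E+\|u\|_s^2\big).$$

Adding (3.4) proves the claim, with $N_0=\max(1,2C/\delta)$. □

3.3. *Polynomial approximations.* We shall not need to solve (2.3) for complex $z$, because finite dimensional approximations are enough.

Let $\mathcal P_n$ be the space of complex polynomials of degree at most $n$ on $\Delta$. For smooth $g$, let $\Pi_{n,s}g$ be the unique $p\in\mathcal P_n$ such that

$$p(\pi_s)=g(\pi_s)\quad\text{and}\quad\langle p-g,p'\rangle_s=0\ \text{ for all }p'\in\mathcal P_n .$$

For $n\ge q$, let $v^{n,z}_s\in\mathcal P_n$ solve the linear differential equation

$$-\partial_sv^{n,z}_s=\Pi_{n,s}\,\mathcal G^z_s\,v^{n,z}_s,\qquad v^{n,z}_t=\widehat F .$$

This solution is linear in $F$ and holomorphic in $z\ne0$.

LEMMA 3.3. *For $\operatorname{Re}z>N_0$, $n\ge q$ and every $C^1$ path $(p_s)_{0\le s\le t}$ in $\mathcal P_n$,*

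$$\sup_\Delta|v^{n,z}_0-p_0|\le C\Big(\|\widehat F-p_t\|_{C^K}+\int_0^t\|\dot p_s+\mathcal G^z_sp_s\|_{C^K}\,ds\Big).$$

PROOF. Put $\phi_s=v^{n,z}_s-p_s$ and $g_s=\dot p_s+\mathcal G^z_sp_s$. Then $-\dot\phi_s=\Pi_{n,s}(\mathcal G^z_s\phi_s+g_s)$. As $\phi_s\in\mathcal P_n$, Proposition 3.2 gives

$$-\frac d{ds}\|\phi_s\|_s^2\le-\delta\|\phi_s\|_s^2+2\|g_s\|_s\|\phi_s\|_s .$$

By Gronwall's lemma,

$$\|\phi_s\|_s\le e^{-\delta(t-s)/2}\|\phi_t\|_t+\int_s^te^{-\delta(r-s)/2}\|g_r\|_r\,dr .$$

Thus both $\|\phi_0\|_0$ and $\int_0^t\|\phi_s\|_s\,ds$ satisfy the required bound. By (3.3), so does the oscillation of $\phi_0$.

It remains to bound one value of $\phi_0$. The projection preserves the value at $\pi_s$, and $\pi_s$ follows the drift. Hence

$$-\frac d{ds}\phi_s(\pi_s)=z^{-1}\bar{\mathcal C}_s\phi_s(\pi_s)+g_s(\pi_s).$$

By (3.3), the first term has modulus at most $C\|\phi_s\|_s$. Integrating over $[0,t]$ bounds $|\phi_0(\pi_0)|$. □

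PROOF OF THEOREM 1.2. We apply Lemma 3.3 three times.

First take $p=0$. This gives $|v^{n,z}_0(y^0)|\le C2^q$ on the half-plane, for all $n\ge q$. By Montel's theorem, a subsequence converges locally uniformly in $z$, simultaneously for all $F$. We call the limit $\mathbb P^z_{t,q}(F)$. It satisfies (1.3) for $m=0$.

Next let $z=N>N_0$ be an integer with $N\ge q$. The solution $u^N_s$ of (2.3) is a $C^1$ path of smooth functions on the closed simplex. Let $p_s$ be its Bernstein polynomial of degree $n$. As $n\to\infty$, $p_s\to u_s^N$ and $\dot p_s\to\dot u_s^N$ in $C^{K+2}(\Delta)$, uniformly on $[0,t]$. The bound in Lemma 3.3 tends to zero, so $v^{n,N}_0(y^0)\to u^N_0(y^0)$. The limit function therefore agrees with (1.2).

Finally, for $m\ge1$ and $n\ge q+2m$, take $p_s=\sum_{k<m}z^{-k}u_{k,s}$. Then $p_t=\widehat F$, and (2.4) gives

$$\dot p_s+\mathcal G^z_sp_s=z^{-m}\,\bar{\mathcal C}_su_{m-1,s}.$$

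Lemmas 2.2 and 3.3 yield (1.3) in the limit $n\to\infty$.

Uniqueness holds because a bounded holomorphic function on a half-plane that vanishes at all large integers is zero, by the Blaschke condition.

Suppose now that the model is homogeneous. Letting $z\to\infty$ in (1.3) shows that $\|\partial^k\mathbb P_{t,q}\|_{\rm TV}\le4^qC^{k+1}k!$. Every sequence of times tending to infinity thus has a subsequence along which $\mathbb P^z_{t,q}$ and all the coefficients converge. The limits satisfy (1.3). The particle chain is finite and irreducible, so the limit function equals $\mathbb P^N_{\infty,q}$ at all large integers. It is therefore unique, and by (1.3) so are its coefficients. □

**4. Summation and divergence.**

4.1. *Proof of Theorem* 1.3. Part (i) is the Nevanlinna–Sokal theorem [20] applied to (1.3). The passage to factorial series is also classical; see [5]. We recall both arguments to check that the constants are uniform.

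Fix $F$ with $\|F\|\le1$, and write $f(z)=\mathbb P^z_{t,q}(F)$ and $a_k=\partial^k\mathbb P_{t,q}(F)$. Let $C_1$ be the constant in (1.3), and put $\sigma=N_0+1$ and $\omega=\max(2\sigma,4C_1)$. For $\tau\ge0$ and $j\ge0$, define

$$B_j(\tau):=a_j+\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=\sigma}e^{z\tau}z^{j-1}\Big(f(z)-\sum_{k\le j}\frac{a_k}{z^k}\Big)dz .$$

By (1.3) the integrand is $O(|z|^{-2})$, and

$$|B_j(\tau)|\le4^qC\,C_1^j\,(j+1)!\,e^{\sigma\tau}. \tag{4.1}$$

Moving the contour to the right gives $B_j(0)=a_j$. Laplace inversion gives $B_j(\tau)=a_j+\int_0^\tau B_{j+1}$, and

$$f(z)=z\int_0^\infty e^{-z\tau}B_0(\tau)\,d\tau\qquad(\operatorname{Re}z>\sigma). \tag{4.2}$$

So $B_j$ is the $j$th derivative of $B_0$. By (4.1), the Taylor series of $B_0$ at any $\tau_0\ge0$ converges on the disc of radius $2/\omega$, extends $B_0$ there, and is bounded by $4^qCe^{\sigma\tau_0}$. This proves (i).

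For $|\zeta|<1$, the point $\tau=-\omega^{-1}\log(1-\zeta)$ satisfies $\operatorname{Re}\tau>-(\log2)/\omega$ and $|\operatorname{Im}\tau|<\pi/(2\omega)$. It lies within distance $2/\omega$ of $[0,\infty)$. Hence $\varphi(\zeta):=B_0(\tau)$ is holomorphic in the unit disc, and

$$|\varphi(\zeta)|\le4^qC\,|1-\zeta|^{-1/2}.$$

This majorant has bounded integrals over the circles centered at 0. The Taylor coefficients of $\varphi$ therefore satisfy $|\varphi_n|\le4^qC$. The identity $(-\log(1-\zeta))^k/k!=\sum_n\left[{n\atop k}\right]\zeta^n/n!$ identifies them as

$$\varphi_n=\frac1{n!}\sum_{k\le n}\left[{n\atop k}\right]\omega^{-k}a_k .$$

Now insert $B_0(\tau)=\sum_n\varphi_n(1-e^{-\omega\tau})^n$ into (4.2), and use

$$N\int_0^\infty e^{-N\tau}(1-e^{-\omega\tau})^n\,d\tau=\prod_{j=1}^n\frac{j\omega}{N+j\omega}.$$

For $N>\omega$ these numbers sum to $N/(N-\omega)$, so we may integrate term by term. This proves (ii). □

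4.2. *Proof of Proposition* 1.4. The number $n$ of particles in state 1 increases at rate $(N-n)(\mu_1+n/N)$ and decreases at rate $n\mu_2$. Its invariant law is proportional to

$$\binom Nn\int_0^\infty\zeta^{N\mu_1+n-1}e^{-N\mu_2\zeta}\,d\zeta .$$

Put $p(z)=\mathbb P^z_{\infty,1}(\{1\})$, and define

$$S(\zeta)=\mu_2\zeta-\mu_1\log\zeta-\log(1+\zeta),\qquad I_j(z)=\int_0^\infty\zeta^{j-1}e^{-zS(\zeta)}\,d\zeta .$$

Summing over $n$ gives $p(N)I_0(N)=\int_0^\infty(1+\zeta)^{-1}e^{-NS}d\zeta$. Since $\int_0^\infty S'e^{-NS}d\zeta=0$, the identity

$$(p(z)+\mu_1)\,I_0(z)-\mu_2\,I_1(z)=0 \tag{4.3}$$

holds at all large integers. After multiplication by $e^{z\min S}$, its left-hand side is bounded and holomorphic for $\operatorname{Re}z>N_0$. So (4.3) holds on this whole half-plane.

Let $U(A,B,X)$ be Tricomi's confluent hypergeometric function ([18], Chapter 13). It is entire in $(A,B)$ and holomorphic in $X$ on the Riemann surface of the logarithm. At the point

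$$(A,B,X)=\big(\mu_1z,\ (\mu_1+1)z+1,\ \mu_2z\big),$$

its integral representation gives $I_0=\Gamma(A)U$ and $I_1=-\Gamma(A)\partial_XU$. Thus (4.3) reads

$$(p(z)+\mu_1)\,U+\mu_2\,\partial_XU=0. \tag{4.4}$$

Suppose that the series had a positive radius of convergence. Integrating (4.2) term by term would show that $p$ extends to a single valued holomorphic function near $z=\infty$. Continuing (4.4) once around a large circle, we would obtain the same relation for $\widetilde U(A,B,X):=U(A,B,Xe^{2\pi\mathrm i})$. The Wronskian of $U$ and $\widetilde U$ would then vanish for all large real $z$.

However, with $\mathbf M$ the regularized Kummer function, [18], Section 13.2, gives

$$\widetilde U=e^{-2\pi\mathrm iB}\,U+\frac{2\pi\mathrm i\,e^{-\pi\mathrm iB}}{\Gamma(1+A-B)}\,\mathbf M,\qquad \mathbf M\,\partial_XU-U\,\partial_X\mathbf M=-\frac{X^{-B}e^X}{\Gamma(A)} .$$

The Wronskian is therefore a nonzero multiple of $1/(\Gamma(-z)\Gamma(\mu_1z))$. This does not vanish for noninteger $z>0$, a contradiction. □

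**5. Consequences.** The following statements all assume (1.1).

- *The bias has no hidden exponentially small part.* Suppose that the expectations of two block observables, possibly in different models, differ by $O(N^{-m})$ for every $m$ along an infinite set of population sizes. By (1.3) their coefficients agree. By Theorem 1.3(i), the expectations are equal for every admissible $N$ above both thresholds. Likewise, a bias $\mathbb P^N_{t,q}(F)-\eta_t^{\otimes q}(F)$ either vanishes for all $N>\omega$ with $N\ge q$, or is asymptotic to $aN^{-k}$ for some $a\ne0$ and some integer $k\ge1$.

- *Ground state energies.* In a homogeneous model, the principal eigenvalue of $L+V$ is estimated by the time average of $N^{-1}\sum_\alpha V(\xi_s^\alpha)$. This average converges almost surely to $\mathbb P^N_{\infty,1}(V)$. For $N>\omega$, Theorem 1.3(ii) therefore gives the population control bias exactly, as a convergent series built from the forest coefficients.

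- *Forgetting, uniformly in $N$.* Apply Proposition 3.2 to the exact solution of (2.3). This gives $\|u^N_0\|_0\le e^{-\delta t/2}\|\widehat F\|_t\le Cq^Ke^{-\delta t/2}$. By (3.3), for $N>N_0$ and $q\le N$, the laws $\mathbb P^N_{t,q}$ associated with any two choices of $\eta_0$ are within $Cq^Ke^{-\delta t/2}$ in total variation. Compare the coupling bounds of [4], which require a smallness condition on the absorption rate, and the discrete generation results of [16].

- *Exact conditional independence.* Consider a homogeneous model, and put $\mathcal S=\sum_ix_iV(i)D_i$. By (0.2),

  $$\Big(\mathcal A+\frac{\mathcal C}N\Big)u=\nabla u\,(xL)+\Big(1-\frac1N\Big)\mathcal Su+\frac1N\sum_ix_i\big(b(i)+x(c)\big)\nabla^2u\,(e_i-x,e_i-x).$$

  At a maximum of $u$ on $\Delta$, all the $D_iu$ are nonpositive. For $x_i>0$ we have $D_iu=0$ and $\nabla^2u\,(e_i-x,e_i-x)\le0$. So this operator satisfies the positive maximum principle, and its martingale problem has a solution $(Y_s)$ in $\Delta$ starting from $\eta_0$ ([12], Theorem 4.5.4). By (2.1), $U^N_s(Y_s)$ is a martingale. Hence $\mathbb P^N_{t,N}=\mathbb E(Y_t^{\otimes N})$ for every $N\ge1$: at each time, the whole population is distributed as an independent sample from a random measure.

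- *A reciprocity law for the normalizing constants.* In a homogeneous model, run $N$ particles with mutation generator $L/N$, and set

  $$Z^N_t:=\exp\Big(\frac1N\int_0^{Nt}\sum_{\alpha=1}^NV(\xi^\alpha_s)\,ds\Big).$$

  Then, for all integers $N,q\ge1$,

  $$\mathbb E\big[(Z^N_t)^q\big]=\mathbb E\big[(Z^q_t)^N\big].$$

  Indeed, testing on $f^{\otimes N}$ shows that multiplication by $\sum_\alpha V(\xi^\alpha)$ acts on $\widehat F$ as $Nx(V)+\mathcal S$. By Lemma 2.1, the left-hand side equals $\sum_nt^n(\mathcal H^n1)(\eta_0)/n!$, where

  $$\mathcal Hu=\nabla u\,(xL)+\mathcal Cu+(N+q)\,\mathcal Su+Nq\,x(V)\,u .$$

  This operator is symmetric in $N$ and $q$. Thus the $q$th moment, whose discrete generation counterpart is expanded in [9] over forests of width $q$, is itself a moment of a system with $q$ particles.
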